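\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\lH}{\underline H}
\newcommand{\uH}{\overline H}

\begin{document}

\title{Sharp Hoeffding's Inequalities of Every Order\\ and Application in Tail Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hoeffding's lemma bounds the moment generating function of a random variable in $[a,b]$ by using its mean. Fan showed that the exponent can be divided by any integer $k$, at the price of a factor exponential in $k$. We prove a sharp inequality of order $k$. It implies that the first $k$ moments determine $\ln E[e^{sX}]$ to within $(s(b-a))^{k+1}/(4^k(k+1)!)$ for every $s>0$. The constant is optimal for every $k$, and the full inequality also extends Hertz's refinement for asymmetric intervals. We then determine the best possible exponent for all $k$ and $s$ up to absolute constants, and find a transition at $s(b-a)=2k$. We also reduce Fan's factor to its optimal growth rate and give applications to tail bounds.
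\end{abstract}

\begin{IEEEkeywords}
Hoeffding's lemma, higher order moments, canonical moments, Chernoff's bound.
\end{IEEEkeywords}

\section{Introduction}

Hoeffding's inequality \cite{hoeffding} is a standard tool in information theory, statistics and machine learning. It rests on a lemma that uses only the range and the mean of a random variable, and a better lemma gives better tail bounds at once. Kearns and Saul \cite{ks} and Hertz \cite{hertz} used the position of the mean in the range. Bennett \cite{bennett} used the variance. Fan \cite{fan} and Light \cite{light} used moments of any order, and Batzaya, Bayarmagnai and Tegshjargal \cite{bbt} recently carried Light's bound to dependent sums. This paper determines how far the first $k$ moments can reduce the exponent. We begin with the known bounds.

\subsection{Hoeffding's Lemma and Its Improvements}

Let $X\in[a,b]$ with $a<0<b$ and $E(X)=0$, and let $s>0$. Hoeffding's lemma is $E[e^{sX}]\le\exp\{s^2(b-a)^2/8\}$. Hertz proved
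\begin{equation}\label{hertz}
E[e^{sX}]\le \exp\Big\{\frac{s^2\Phi^2}{2}\Big\},\qquad
\Phi=\Phi(a,b)=\begin{cases}(|a|+b)/2,& b>|a|,\\ \sqrt{|a|b},& b\le |a|.\end{cases}
\end{equation}
The main theorem of Fan is that, for every integer $k\ge1$,
\begin{equation}\label{fan}
E[e^{sX}]\le \Upsilon_k\exp\Big\{\frac{s^2\Phi^2}{2k}\Big\},\qquad
\Upsilon_k=(1+\varrho)^k-k\varrho,\quad \varrho=\frac{\max\{|a|,b\}}{|a|}.
\end{equation}
The moments occur in the proof of (\ref{fan}) and are then replaced by their bounds. Light's inequality \cite[Thm.~1]{light}, which is also the one used in \cite{bbt}, keeps them. For $V=(X-a)/(b-a)$ it reads
\begin{equation}\label{light}
E[e^{sX}]\le e^{sa}\sum_{j\ge0}\frac{(s(b-a))^j}{j!}E\big(V^{\min\{j,k\}}\big).
\end{equation}

For given values of the first $k$ moments, the Markov--Krein theorem \cite{karlin} identifies the two laws with the largest and the smallest $E[e^{sX}]$. Their atoms are roots of orthogonal polynomials, and the theorem does not say how far apart the two values are. Chebyshev interpolation bounds their difference by
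\begin{equation}\label{classical}
e^{sb}\,\frac{(s(b-a))^{k+1}}{4^k(k+1)!},
\end{equation}
and finer estimates of the absolute error are given in \cite{aa}. Chernoff's method, however, multiplies generating functions, so it needs their ratio. For $k=1$ the bound on the ratio is Hoeffding's lemma, which compares $X$ with the constant $0$ and has no factor $e^{sb}$. We ask for the corresponding bound for every $k$.

\subsection{Main Theorems}

\begin{thm}\label{main}
Let $a<0<b$ and $k\ge1$. Let $X,Y\in[a,b]$ satisfy $E(X)=0$ and $E(X^j)=E(Y^j)$ for $1\le j\le k$. Then for all $s>0$,
\begin{equation}\label{mainineq}
E[e^{sX}]\le E[e^{sY}]\,e^{R_k(s)},\qquad
R_k(s)=s^2\Phi^2\min\Big\{\frac1{2k},\ \frac1{(k+1)!}\Big(\frac{s(b-a)}4\Big)^{k-1}\Big\}.
\end{equation}
If $b\le|a|$, the constant $1/(k+1)!$ is the best possible for every $k$. If $b>|a|$ are fixed, the best constant is $(1-o(1))/(k+1)!$ as $k\to\infty$.
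\end{thm}

\textbf{Remark 1.} For $k=1$ and $Y=0$, (\ref{mainineq}) is (\ref{hertz}). In general $Y$ is any convenient variable with the given moments; there is always one with at most $\lfloor k/2\rfloor+1$ values. The exponent never exceeds that of (\ref{fan}), and it decays factorially in $k$ instead of as $1/k$. The factor $\Upsilon_k$ is replaced by $E[e^{sY}]$, which every bound based on these moments must reach in any case. Since $\Phi\le(b-a)/2$ and $X,Y$ can be interchanged,
\begin{equation}\label{simple}
\big|\ln E[e^{sX}]-\ln E[e^{sY}]\big|\le\frac{(s(b-a))^{k+1}}{4^k(k+1)!}.
\end{equation}
So on the logarithmic scale the factor $e^{sb}$ of (\ref{classical}) can be deleted. By comparison, as $s\to0$ the logarithmic excess of (\ref{light}) is asymptotic to $E[V^k(1-V)](s(b-a))^{k+1}/(k+1)!$. The expectation can be as large as $k^k/(k+1)^{k+1}>1/(e(k+1))$, where (\ref{simple}) has $4^{-k}$.

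The case $k=3$ has a simple form.

\begin{cor}\label{cor3}
If $X\in[a,b]$, $E(X)=E(X^3)=0$ and $E(X^2)=\sigma^2$, then for all $s>0$,
\begin{equation*}
E[e^{sX}]\le\cosh(\sigma s)\exp\{s^4(b-a)^2\Phi^2/384\}.
\end{equation*}
\end{cor}

The second theorem describes the best exponent at all scales. Put $h=s(b-a)/2$ and
\begin{equation*}
\Delta_k(h)=\sup\ \ln\frac{\int e^{hx}d\mu}{\int e^{hx}d\nu},
\end{equation*}
where $\mu,\nu$ run over probability measures on $[-1,1]$ with the same first $k$ moments. This is the smallest exponent in (\ref{mainineq}) that depends only on $k$ and $s(b-a)$. With $J_j$ the Bessel function of the first kind, let
\begin{equation*}
T_k(h)=\sum_{j>k}J_j(h)\quad(h\le k),\qquad G_k(h)=2\int_k^h\sqrt{1-k/u}\,du\quad(h\ge k).
\end{equation*}

\begin{thm}\label{scales}
There is an absolute constant $C$ such that for every $k\ge1$,
\begin{align}
\tfrac2e\,T_k(h)&\le\Delta_k(h)\le C\,T_k(h), &&0<h\le k,\label{below}\\
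G_k(h)&\le\Delta_k(h)\le G_k(h)+C, &&h\ge k.\label{above}
\end{align}
Moreover, $\Delta_k(h)\le-\ln(1-4T_k(h))$ if $h\le k$ and $T_k(h)<1/4$.
\end{thm}

The last theorem keeps the exact form of (\ref{fan}) and uses no moments beyond the mean. It shows that in this form the factor can be reduced, but must still grow exponentially.

\begin{thm}\label{factor}
Let $\Upsilon_k^*$ be the least constant that can replace $\Upsilon_k$ in (\ref{fan}), and let $\eta=b^2/(2\Phi^2)$, so that $\eta<2$. For $k\ge2$,
\begin{equation*}
\frac{|a|}{b-a}\,e^{k\eta}\le\Upsilon_k^*\le e^{(k-1)\eta}<\Upsilon_k .
\end{equation*}
\end{thm}

Section II contains the proofs. Section III derives tail bounds, Section IV treats the choice of $k$, and Section V concludes.

\section{Proofs of the Main Results}

We work on $[-1,1]$. The map $x\mapsto(2x-a-b)/(b-a)$ changes $s$ into $h$ and the mean $0$ into $m=(|a|-b)/(b-a)$. With $\phi(y)=1-\max\{y,0\}^2$ we have $s^2\Phi^2=\phi(m)h^2$. We write $\mathcal P_k$ for the real polynomials of degree at most $k$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such factors.

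\subsection{Preliminary Lemmas}

Let $\nu$ be a finite positive measure on $[-1,1]$ with moments $m_0,m_1,\dots$. Put $D_r(\nu)=\det(m_{i+j})_{0\le i,j<r}$, with $D_0=1$. If $D_r(\nu)>0$, let $\pi_r[\nu]$ be the monic orthogonal polynomial of degree $r$; its squared norm is $D_{r+1}(\nu)/D_r(\nu)$. For finitely supported $\nu$, Heine's formulas \cite[Sec.~2.2]{szego} state that
\begin{equation}\label{heine}
D_r(\nu)=\sum_Iw_I,\qquad \pi_r[\nu](x)=\sum_I\frac{w_I}{D_r(\nu)}\prod_{z\in I}(x-z).
\end{equation}
Here $I$ runs over the $r$-point subsets of the support, and $w_I$ is $\prod_{z\in I}\nu\{z\}$ times the squared Vandermonde determinant of $I$. For $\varepsilon=\pm1$ and $q\in\mathcal P_r$ it follows that
\begin{align}
\pi_r[\nu](\varepsilon)&=\varepsilon^r\,\frac{D_r((1-\varepsilon x)\nu)}{D_r(\nu)},\label{endpoint}\\
\int q\,\pi_r[(1-\varepsilon x)\nu]\,d\nu&=q(\varepsilon)\,\varepsilon^r\,\frac{D_{r+1}(\nu)}{D_r((1-\varepsilon x)\nu)},\label{repro}
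\end{align}
whenever the denominators are positive. Indeed, (\ref{endpoint}) is immediate. The left side of (\ref{repro}) vanishes by orthogonality when $q(\varepsilon)=0$, so it is a multiple of $q(\varepsilon)$, and $q=\pi_r[\nu]$ gives the constant.

For $r\ge0$ define
\begin{equation*}
\lH_{2r}=D_{r+1}(\nu),\quad \uH_{2r}=D_r((1-x^2)\nu),\quad
\lH_{2r-1}=D_r((1+x)\nu),\quad \uH_{2r-1}=D_r((1-x)\nu).
\end{equation*}
Both $\lH_j$ and $\uH_j$ depend only on $(m_0,\dots,m_j)$. This vector is called \emph{interior} if $\lH_i,\uH_i>0$ for all $i\le j$. We use the following classical facts \cite[Chs.~II--IV]{karlin}, \cite[Ch.~1]{ds}.

\begin{itemize}
\item A moment vector that is not interior has only one representing measure.
\item An interior vector $(m_0,\dots,m_j)$ has unique representing measures $\nu^-$ and $\nu^+$ of the following types, its \emph{principal representations}. If $j=2r-1$, then $\nu^-$ has $r$ atoms in $(-1,1)$, and $\nu^+$ has $r-1$ atoms in $(-1,1)$ and atoms at both endpoints. If $j=2r$, then $\nu^\pm$ has $r$ atoms in $(-1,1)$ and one at $\pm1$.
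\item (Markov--Krein) If $f^{(j+1)}\ge0$, every representing measure $\nu$ satisfies $\int f\,d\nu^-\le\int f\,d\nu\le\int f\,d\nu^+$.
\end{itemize}

The signed measure $\nu^+-\nu^-$ has at most $j+2$ atoms, has positive mass at $1$, and annihilates $\mathcal P_j$. Since Vandermonde matrices are invertible, the two supports are disjoint, their union $Z$ has $j+2$ points, and
\begin{equation}\label{divdiff}
\int f\,d\nu^+-\int f\,d\nu^-=\kappa\,f[Z],\qquad \kappa=m_{j+1}^+-m_{j+1}^->0.
\end{equation}
Here $f[Z]$ is the divided difference of $f$ on $Z$, and $m_{j+1}^\pm=\int x^{j+1}d\nu^\pm$. For an interior vector $(m_0,\dots,m_j)$ put
\begin{equation*}
W_j(\nu)=\ln\frac{\lH_j}{\uH_j},\qquad
\alpha_{j+1}(\nu)=\frac{2m_{j+1}-m_{j+1}^+-m_{j+1}^-}{m_{j+1}^+-m_{j+1}^-}\in[-1,1].
\end{equation*}
Thus $W_{-1}=0$, $W_0=\ln m_0$ and $\alpha_1=m_1/m_0$. The numbers $(1+\alpha_j)/2$ are Skibinsky's canonical moments \cite{ds}. The first lemma is a form of the known Schur flow equations \cite{golinskii}; we include a short proof.

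\begin{lem}\label{flow}
Let $j\ge0$ and let $(m_0,\dots,m_j)$ be interior. Put $\epsilon_j=0$ for even $j$ and $\epsilon_j=1$ for odd $j$. Then
\begin{equation}\label{floweq}
\frac{d}{dh}W_j(e^{hx}\nu)\Big|_{h=0}=\epsilon_j+\alpha_{j+1}(\nu).
\end{equation}
If $(m_0,\dots,m_{j+1})$ is also interior, then $\alpha_{j+1}=\tanh\frac12(W_{j+1}-W_{j-1})$.
\end{lem}

\begin{IEEEproof}
The $i$th moment of $e^{hx}\nu$ has derivative $m_{i+1}$ at $h=0$. So for fixed $m_0,\dots,m_j$, both sides of (\ref{floweq}) are affine in $m_{j+1}$, and it suffices to check $\nu=\nu^\pm$. For these measures the sums (\ref{heine}) for $\lH_j$ and $\uH_j$ have one term each. The left side of (\ref{floweq}) is then the sum of the atoms in the first term minus the sum of those in the second. The atoms in $(-1,1)$ cancel. What remains is $\pm1$ for even $j$ and $1\pm1$ for odd $j$, as required.

Next, $\lH_{j+1}$ and $\uH_{j+1}$ are affine in $m_{j+1}$, with slopes $\lH_{j-1}$ and $-\uH_{j-1}$. By (\ref{heine}) they vanish for $\nu^-$ and $\nu^+$ respectively. Hence
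\begin{equation*}
e^{W_{j+1}-W_{j-1}}=\frac{m_{j+1}-m_{j+1}^-}{m_{j+1}^+-m_{j+1}}=\frac{1+\alpha_{j+1}}{1-\alpha_{j+1}},
\end{equation*}
which is the second claim.
\end{IEEEproof}

Now fix an interior vector $(1,m_1,\dots,m_k)$ with principal representations $\mu^\pm$, and let $\mu_h^\pm=e^{hx}\mu^\pm$. The supports do not depend on $h$. By (\ref{heine}), the moment vector of order $k$ of $\mu_h^\pm$ is therefore interior, and $\mu_h^\pm$ is its principal representation of the same sign. Define
\begin{equation*}
d_j(h)=W_j(\mu_h^+)-W_j(\mu_h^-),\qquad -1\le j\le k.
\end{equation*}
The Markov--Krein theorem says that $d_0\ge0$. The key step is that the same holds for every index.

\begin{lem}\label{compare}
For $h\ge0$ and $0\le j\le k$, we have $d_j(h)\ge0$.
\end{lem}

\begin{IEEEproof}
Let $P$ be a monic orthogonal polynomial of a positive measure carried by the atoms of $\mu^+$, and let $Q$ be one for $\mu^-$, with $\deg(PQ)\le k$. The two supports are disjoint, so by (\ref{heine}), $PQ$ is a convex combination of products $\prod_{z\in I}(x-z)$ with $I\subset Z$ and $|I|\le k$. The divided difference of $e^{hx}\prod_{z\in I}(x-z)$ on $Z$ equals that of $e^{hx}$ on $Z\setminus I$, which is nonnegative. Thus (\ref{divdiff}) gives
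\begin{equation}\label{PQ}
\int PQ\,d\mu_h^+\ge\int PQ\,d\mu_h^-.
\end{equation}

(a) Let $j=2r$. Take $P=\pi_r[(1-x)\mu_h^+]$ and $Q=\pi_r[(1+x)\mu_h^-]$. By (\ref{endpoint}) and (\ref{repro}),
\begin{equation*}
\int PQ\,d\mu_h^\pm=|P(-1)|\,Q(1)\,e^{W_j(\mu_h^\pm)},
\end{equation*}
and $|P(-1)|Q(1)>0$. So (\ref{PQ}) gives $d_j\ge0$.

(b) Let $j=2r-1$. Take $P=\pi_{r-1}[(1-x^2)\mu_h^+]$ and $Q=\pi_r[\mu_h^-]$. The right side of (\ref{PQ}) is zero. On the left we may replace $Q$ by $\frac{1+x}2Q(1)+\frac{1-x}2Q(-1)$, because the difference is $1-x^2$ times a polynomial of degree less than $r-1$. Apply (\ref{endpoint}) to $Q(\pm1)$, and apply (\ref{repro}) with $q=1$ to the measures $(1\pm x)\mu_h^+$. This gives
\begin{equation*}
0\le\int PQ\,d\mu_h^+=\frac{\lH_j^+\,\uH_j^--\uH_j^+\,\lH_j^-}{2\,\uH_{j-1}^+\,\lH_{j-1}^-},
\end{equation*}
where the superscripts refer to $\mu_h^\pm$. Again $d_j\ge0$.
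\end{IEEEproof}

The remaining two lemmas are used for Theorem \ref{scales}. The first is a standard duality.

\begin{lem}\label{dual}
With $\tau$ running over nonzero signed measures on $[-1,1]$ that annihilate $\mathcal P_k$,
\begin{equation}\label{dualeq}
\tanh\frac{\Delta_k(h)}2=\sup_\tau\frac{\int e^{hx}d\tau}{\int e^{hx}d|\tau|}
=\min_{P\in\mathcal P_k}\max_{|x|\le1}|1-P(x)e^{-hx}|.
\end{equation}
Also, $\Delta_k(h)$ is the least oscillation (maximum minus minimum) of $\ln P(x)-hx$ on $[-1,1]$, over $P\in\mathcal P_k$ positive there.
\end{lem}

\begin{IEEEproof}
The positive and negative parts of $\tau$, once normalized, form an admissible pair $\mu,\nu$. Conversely, an admissible pair $\mu\ne\nu$ gives $\tau=\mu-\nu$ with $|\tau|\le\mu+\nu$. Since $(A-B)/(A+B)=\tanh\frac12\ln(A/B)$, the first equality follows. The second is the Hahn--Banach formula for the distance from $1$ to $e^{-hx}\mathcal P_k$ in $C[-1,1]$. As $\Delta_k(h)\le2h$, this distance is below $1$, so a minimizer is positive. Finally, if $\ln P-hx$ has oscillation $\delta$, the best multiple of $P$ has relative error $\tanh(\delta/2)$.
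\end{IEEEproof}

Let $\rho$ be the probability measure on $[-1,1]$ with density $\frac1\pi\sqrt{(1-x)/(1+x)}$, and let $U(z)=\int\ln|z-y|\,d\rho(y)$. We discretize $\rho$ by intervals of equal mass, a technique familiar from \cite{totik}.

\begin{lem}\label{discrete}
For each $k\ge1$ there is $P\in\mathcal P_k$ such that $e^{kU(x)}\le P(x)\le Ce^{kU(x)}$ for all $x\ge-1$.
\end{lem}

\begin{IEEEproof}
Let $\xi:[0,1]\to[-1,1]$ be the quantile function of $\rho$. Then $1+\xi(v)\asymp v^2$ and $1-\xi(v)\asymp(1-v)^{2/3}$. Hence $\xi'(v)\asymp v(1-v)^{-1/3}$, and by integration
\begin{equation}\label{xi}
\xi(w)-\xi(v)\asymp(w-v)\,w\,(1-v)^{-1/3},\qquad 0\le v<w\le1.
\end{equation}
Cut $[0,1]$ into consecutive intervals $V_1,\dots,V_{\lfloor k/2\rfloor}$ of length $2/k$, preceded by $V_0=[0,1/k]$ if $k$ is odd. Let $\zeta_j$ be the image under $\xi$ of a uniform point of $V_j$, and let $\lambda_j$ be the length of $\xi(V_j)$. Set
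\begin{equation*}
P(x)=(x+1+\lambda_0)\prod_{j\ge1}E(x-\zeta_j)^2 .
\end{equation*}
Here and below, the factor and terms of index $0$ are omitted for even $k$. Fix $x\ge-1$. Then $\ln P(x)-kU(x)=\sum_j\delta_j$, where
\begin{equation*}
\delta_0=\ln(x+1+\lambda_0)-E\ln|x-\zeta_0|,\qquad
\delta_j=\ln E(x-\zeta_j)^2-E\ln(x-\zeta_j)^2\quad(j\ge1).
\end{equation*}
All $\delta_j$ are nonnegative, by the triangle inequality and Jensen's inequality. It remains to bound their sum. Let $r_j$ be the distance from $x$ to $\xi(V_j)$.

(a) Every $\delta_j$ is at most $C$. If $[v,w]\subset V_j$ has relative length $u$, then $w\ge u\max V_j$, so its image has length at least $cu^2\lambda_j$ by (\ref{xi}). Hence $\Pr(|x-\zeta_j|\le y\lambda_j)\le C\sqrt y$ for all $y>0$, and $E\ln|x-\zeta_j|\ge\ln\lambda_j-C$. Since also $|x-\zeta_j|\ge r_j$, we get $E\ln|x-\zeta_j|\ge\ln(r_j+\lambda_j)-C$. The claim follows from $|x-\zeta_j|\le r_j+\lambda_j$ and $x+1+\lambda_0\le r_0+2\lambda_0$.

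(b) Let $j\ge1$, let $t_j$ be the distance from $V_j$ to $\{0,1,\xi^{-1}(\min\{x,1\})\}$, and suppose $t_j\ge2/k$. On the $t_j/2$-neighborhood of $V_j$, each of $v$ and $1-v$ varies by a factor at most $5$. So $\xi'$ varies there by a bounded factor, and $r_j\ge ckt_j\lambda_j$. The variable $\ln(x-\zeta_j)^2$ lies in an interval of length $2\lambda_j/r_j$, and Hoeffding's lemma gives
\begin{equation*}
\delta_j\le\lambda_j^2/(2r_j^2)\le C/(kt_j)^2 .
\end{equation*}

For each integer $i\ge0$, at most nine indices $j\ge1$ satisfy $2i\le kt_j<2i+2$. Using (a) for $i=0$ and for $\delta_0$, and (b) otherwise, we obtain $\sum_j\delta_j\le C$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{main} and Corollary \ref{cor3}}

Hoeffding's lemma is usually proved by bounding a second derivative and integrating twice. Lemmas \ref{flow} and \ref{compare} provide a chain $d_k,\dots,d_0$ along which one can integrate $k+1$ times.

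\begin{IEEEproof}[Proof of Theorem \ref{main}]
Let $\mu,\nu$ be probability measures on $[-1,1]$ with the same first $k$ moments and mean $m$. Inequality (\ref{mainineq}) follows from
\begin{equation}\label{goal}
\ln\frac{\int e^{hx}d\mu}{\int e^{hx}d\nu}\le\phi(m)\min\Big\{\frac{h^2}{2k},\ \frac{4(h/2)^{k+1}}{(k+1)!}\Big\}.
\end{equation}

(a) \emph{The factorial bound.} If the moment vector is not interior, then $\mu=\nu$. Otherwise the left side of (\ref{goal}) is at most $d_0(h)$ by the Markov--Krein theorem. We have $d_{-1}\equiv0$ and $d_j(0)=0$ for $j\le k$. Since $\alpha_{k+1}(\mu_h^\pm)=\pm1$, Lemma \ref{flow} gives $d_k(h)=2h$. For $0\le j<k$, Lemma \ref{flow} and the mean value theorem for $\tanh$ give
\begin{equation*}
d_j'=\alpha_{j+1}(\mu_h^+)-\alpha_{j+1}(\mu_h^-)=\tfrac12(1-\beta_j^2)(d_{j+1}-d_{j-1}),
\end{equation*}
where $\beta_j$ lies between the two numbers $\alpha_{j+1}(\mu_h^\pm)$. For $j=0$ these are the means of the normalized measures $\mu_h^\pm$, which are at least $m$. Hence $1-\beta_0^2\le\phi(m)$. By Lemma \ref{compare}, $d_{j-1}$ and $d_{j+1}$ are nonnegative, so
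\begin{equation*}
d_j'\le\tfrac12d_{j+1}\quad(1\le j<k),\qquad d_0'\le\tfrac12\phi(m)\,d_1 .
\end{equation*}
Successive integration yields $d_j(h)\le4(h/2)^{k+1-j}/(k+1-j)!$ for $j=k,\dots,1$, and then $d_0(h)\le4\phi(m)(h/2)^{k+1}/(k+1)!$.

(b) \emph{The quadratic bound.} Here we use Fan's majorant \cite{fan}, the $k$th power of a chord. Let $u=h/k$ and let $\ell$ be the affine function equal to $e^{ux}$ at $x=\pm1$. Part (a) with $k=1$ gives $\ell(y)\le\exp\{uy+\phi(y)u^2/2\}$ for $|y|\le1$. Put $F_i=\int\ell^ie^{(k-i)ux}d\nu$. Then $F_0=\int e^{hx}d\nu$ and $\int e^{hx}d\mu\le\int\ell^kd\mu=F_k$. For $0\le i<k$, let $\nu_i$ be the probability measure proportional to $\ell^ie^{(k-i-1)ux}\nu$. Its density with respect to $\nu$ is nondecreasing, so its mean $y_i$ is at least $m$. By Jensen's inequality,
\begin{equation*}
\frac{F_{i+1}}{F_i}=\frac{\int\ell\,d\nu_i}{\int e^{ux}d\nu_i}\le\ell(y_i)e^{-uy_i}\le e^{\phi(m)u^2/2}.
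\end{equation*}
Multiplying these $k$ inequalities completes the proof of (\ref{goal}).

(c) \emph{Optimality for $b\le|a|$, that is, $m\ge0$.} The numbers $\alpha_1,\dots,\alpha_k$ of a probability measure can be prescribed freely in $(-1,1)$, and Skibinsky's formula \cite[Ch.~1]{ds}, rescaled to $[-1,1]$, states that
\begin{equation}\label{skib}
\kappa=m_{k+1}^+-m_{k+1}^-=2^{1-k}\prod_{j=1}^k(1-\alpha_j^2).
\end{equation}
Take $\alpha_1=m$ and $\alpha_2=\dots=\alpha_k=0$. As $h\to0$, the pair $\mu^\pm$ gives $d_0(h)\sim\kappa h^{k+1}/(k+1)!=4\phi(m)(h/2)^{k+1}/(k+1)!$.

(d) \emph{Asymptotic optimality for $m<0$.} Let $\omega$ be the arcsine law. Fix $h>0$ such that the probability measure $\mu=Ae^{-hx}\omega$ has mean $m$, where $A$ is the normalizing constant. The $\alpha_j(\mu)$ are the Verblunsky coefficients of the symmetric lift of $\mu$ to the unit circle. Szeg\H{o}'s theorem \cite[Thm.~2.3.1]{simon} gives
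\begin{equation*}
\prod_{j\ge1}(1-\alpha_j^2)=\exp\int\ln\frac{d\mu}{d\omega}\,d\omega=A.
\end{equation*}
So the principal representations $\mu^\pm$ of order $k$ satisfy $\kappa\ge2^{1-k}A$ by (\ref{skib}), while $\int e^{hx}d\mu^-\le\int e^{hx}d\mu=A$. Let $\bar z$ be the average of the points of $Z$. The Hermite--Genocchi formula and Jensen's inequality show that the divided difference of $e^{hx}$ on $Z$ is at least $h^{k+1}e^{h\bar z}/(k+1)!$. By (\ref{divdiff}),
\begin{equation*}
e^{d_0(h)}-1\ge\frac{4(h/2)^{k+1}}{(k+1)!}\,e^{h\bar z}.
\end{equation*}
The atoms of each of $\mu^\pm$ in $(-1,1)$ are the zeros of an orthogonal polynomial of $\mu$, $(1\pm x)\mu$ or $(1-x^2)\mu$. For weights that are positive almost everywhere, the distribution of such zeros tends to $\omega$ \cite[Sec.~12.7]{szego}. Thus $\bar z\to0$ as $k\to\infty$, and $d_0(h)\ge(1-o(1))\,4(h/2)^{k+1}/(k+1)!$.
\end{IEEEproof}

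\begin{IEEEproof}[Proof of Corollary \ref{cor3}]
We may assume $\sigma>0$. From $0\le E[(b-X)(X+\sigma)^2]=2\sigma^2(b-\sigma)$ we get $\sigma\le b$, and likewise $\sigma\le|a|$. Apply Theorem \ref{main} with $k=3$ and $Y$ uniform on $\{-\sigma,\sigma\}$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{scales}}

We use the expansion $e^{h(z-1/z)/2}=\sum_{j\in\mathbb Z}J_j(h)z^j$ and two facts valid for integers $j\ge h>0$.
\begin{itemize}
\item[(B1)] $J_j(h)>0$, and $J_{j+1}(h)/J_j(h)$ is less than $1$ and decreasing in $j$. This is read off from the continued fraction for the ratio \cite[Sec.~5.6]{watson}, whose partial denominators are $2(j+1)/h,\,2(j+2)/h,\dots$.
\item[(B2)] $J_{2j}(2h)\le J_j(h)$, because $J_\nu(\nu x)$ decreases in $\nu>0$ for fixed $0<x\le1$ \cite[Sec.~8.5]{watson}.
\end{itemize}

\begin{IEEEproof}
(a) \emph{The range $h\ge k$.} Write $z=(w+1/w)/2$ with $|w|\ge1$. Then
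\begin{equation*}
\ln|z-\cos\theta|=\ln|w/2|-2\,\mathrm{Re}\sum_{j\ge1}\frac{\cos j\theta}{jw^j},
\end{equation*}
and $\rho$ is the image of $(1-\cos\theta)d\theta/\pi$ on $[0,\pi]$. Hence $U(z)=\ln|w/2|+\mathrm{Re}(1/w)$. So $g(x)=x-\ln2-U(x)$ vanishes on $[-1,1]$, and $g'(x)=\sqrt{(x-1)/(x+1)}$ for $x>1$. With $L=2h/k-1$ this gives $kg(L)=G_k(h)$.

By Lemma \ref{dual} and an affine change of variable, $\Delta_k(h)$ is the least oscillation on $[-1,L]$ of
\begin{equation*}
\ln P(x)-kx=\big(\ln P(x)-kU(x)\big)-kg(x)-k\ln2 .
\end{equation*}
Lemma \ref{discrete} gives the upper bound in (\ref{above}). The lower bound is the weighted Bernstein--Walsh argument \cite{st}. For $P\in\mathcal P_k$, the function $\ln|P|-kU$ is subharmonic off $[-1,1]$ and bounded above near infinity. Its value at $L$ is therefore at most its maximum on $[-1,1]$, and the oscillation is at least $kg(L)$.

(b) \emph{The lower bound for $h\le k$.} Put $p=k+1$ and $T=T_k(h)$. For $0<r<1$ let
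\begin{equation*}
f(z)=\frac{(1-r^2)z^pe^{-hz}}{(1-rz)^2},
\end{equation*}
and let $\tau$ be the image of $\mathrm{Re}f(e^{i\theta})\,d\theta/2\pi$ under $x=\cos\theta$. Since $f$ contains only powers $z^j$ with $j\ge p$, $\tau$ annihilates $\mathcal P_k$. On the unit circle $e^{hx}e^{-hz}=e^{-ih\sin\theta}$. Thus $\int e^{hx}d|\tau|\le1$, and
\begin{equation*}
\int e^{hx}d\tau=(1-r^2)\sum_{j\ge0}(j+1)r^jJ_{p+j}(h)=T(1-r^2)E[(N+1)r^N],
\end{equation*}
where $\Pr(N=j)=J_{p+j}(h)/T$. By (B1) this law is log-concave, so $\Pr(N\ge i+j)\le\Pr(N\ge i)\Pr(N\ge j)$. Summing over $i\ge1$ and $j\ge0$ gives $E[N(N+1)]\le2\beta(\beta+1)$, where $\beta=E(N)$. Jensen's inequality with the weight $(N+1)/(\beta+1)$ then gives $E[(N+1)r^N]\ge(\beta+1)r^{2\beta}$. Choose $r^2=\beta/(\beta+1)$. By (\ref{dualeq}),
\begin{equation*}
\frac{\Delta_k(h)}2\ge\tanh\frac{\Delta_k(h)}2\ge T\Big(\frac\beta{\beta+1}\Big)^\beta\ge\frac Te .
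\end{equation*}

(c) \emph{The upper bound for $h\le k$.} We use the Wiener--Hopf factorization of $e^{h\cos\theta}$, which leads to a Hankel matrix of Bessel functions as in \cite{bo}. Suppose $T<1/4$. Let $\tau$ annihilate $\mathcal P_k$, with $\int e^{hx}d|\tau|=1$. For an absolutely convergent Laurent series $f=\sum f_jz^j$ on the unit circle, put $\tilde f(z)=f(1/z)$ and
\begin{equation*}
\Lambda f=\sum_{j\ge p}f_j\int\cos(j\arccos x)\,d\tau(x).
\end{equation*}
The integrals with $|j|<p$ vanish, so
\begin{equation}\label{Lambda}
\Lambda f+\Lambda\tilde f=\int\tfrac12(f+\tilde f)(e^{i\arccos x})\,d\tau(x).
\end{equation}
The numbers $y_j=\Lambda(z^je^{h/z})$ are bounded and vanish for $j<p$. Taking $f=e^{h(z+1/z)/2}=\sum_jJ_j(h)z^je^{h/z}$ in (\ref{Lambda}) gives
\begin{equation}\label{yone}
\int e^{hx}d\tau=2\sum_{j\ge p}J_j(h)y_j\le2T\sup_j|y_j|.
\end{equation}
Now take $f=z^je^{h/z}$ with $j\ge p$. Then $|f|=|\tilde f|=e^{hx}$ on the circle, and $\tilde f=\sum_lJ_{j+l}(2h)z^le^{h/z}$. So (\ref{Lambda}) gives
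\begin{equation*}
\Big|y_j+\sum_{l\ge p}J_{j+l}(2h)y_l\Big|\le1 .
\end{equation*}
By (B1) and (B2), the coefficients $J_{j+l}(2h)$ are positive, and their sum is at most $2\sum_{l\ge p}J_{2l}(2h)\le2T$. Hence $\sup_j|y_j|\le1/(1-2T)$. By (\ref{yone}) and (\ref{dualeq}), $\tanh(\Delta_k(h)/2)\le2T/(1-2T)$, which is $\Delta_k(h)\le-\ln(1-4T)$.

If $T\le1/8$, this is at most $8T$. Otherwise we use that $\Delta_k$ is nondecreasing, as one sees by contracting both measures toward $0$. Part (a) then gives $\Delta_k(h)\le\Delta_k(k)\le C\le8CT$. This proves (\ref{below}).
\end{IEEEproof}

\subsection{Proof of Theorem \ref{factor}}

\begin{IEEEproof}
Let $K(s)=\ln E[e^{sX}]$ and $s_0=b/\Phi^2$. For $s\le s_0$, (\ref{hertz}) gives $K(s)-s^2\Phi^2/(2k)\le(1-1/k)\eta\le(k-1)\eta$. For $s\ge s_0$, we use $K'\le b$ to get
\begin{equation*}
K(s)\le\eta+b(s-s_0)=sb-\eta\le\frac{s^2\Phi^2}{2k}+(k-1)\eta .
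\end{equation*}
Thus $\Upsilon_k^*\le e^{(k-1)\eta}$. For the lower bound take $X\in\{a,b\}$, so that $E[e^{sX}]\ge e^{sb}|a|/(b-a)$, and put $s=ks_0$.

Finally, let $q=\varrho/(1+\varrho)$. In both cases of the definition of $\Phi$ we have $\eta\le2q^2$. Integrating $4y\le1/(1-y)$ over $[0,q]$ gives $2q^2<\ln(1+\varrho)$. Also $(1+\varrho)^{k-1}\ge2^{k-1}\ge k$, which implies $(1+\varrho)^{k-1}\le\Upsilon_k$. Hence $e^{(k-1)\eta}<\Upsilon_k$.
\end{IEEEproof}

\section{Applications in Tail Bounds}

Let $X_i\in[a_i,b_i]$, $i=1,\dots,n$, be independent with mean zero, and let $S_n=\sum_iX_i$. Let $Y_i\in[a_i,b_i]$ have the same first $k_i$ moments as $X_i$. Write $R(s)$ for the sum of the $n$ exponents in (\ref{mainineq}), taken with the parameters $k_i,a_i,b_i$.

\begin{cor}\label{tail}
For all $s,t>0$,
\begin{equation*}
\Pr(S_n\ge t)\le e^{-st+R(s)}\prod_{i=1}^nE[e^{sY_i}]\le e^{2R(s)}\,e^{-st}E[e^{sS_n}].
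\end{equation*}
If each $Y_i$ has the lower principal representation as its law, $2R(s)$ can be replaced by $R(s)$.
\end{cor}

\begin{IEEEproof}
The first inequality follows from Markov's inequality, independence and Theorem \ref{main}. The second is Theorem \ref{main} with $X_i$ and $Y_i$ interchanged. For the lower principal representation, $E[e^{sY_i}]\le E[e^{sX_i}]$.
\end{IEEEproof}

The second inequality bounds the loss against the Chernoff bound computed from the full distributions. Lower tails follow by replacing $X_i$ with $-X_i$.

\emph{Example 1.} Let $X_i$ be uniform on $[-1,1]$, and consider bounds of the form $\Pr(S_n\ge n/2)\le e^{-nI}$. Inequality (\ref{fan}) gives $I=0.125$ for $k=1$ and no positive $I$ for $k\ge2$. Light's closed-form tail bound with all moments \cite[Example~1]{light} gives $I\approx0.210$. Corollary \ref{cor3} uses three moments, and at $s=1.4$ it gives
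\begin{equation*}
I=s/2-\ln\cosh(s/\sqrt3)-s^4/96\approx0.364 .
\end{equation*}
The Markov--Krein limit for three moments is about $0.378$, and the full distribution gives about $0.409$.

\textbf{Remark 2.} By Lemma \ref{dual}, one polynomial $P\in\mathcal P_k$, independent of the law, satisfies $e^{hx}\le P(x)\le e^{hx+\Delta_k(h)}$ on $[-1,1]$. The bound $E[e^{hX}]\le E[P(X)]$ is linear in the moments, so it applies directly to conditional moments, as needed for martingales. By (\ref{goal}) and (\ref{dualeq}), the best relative error of degree $k$ for $e^{hx}$ on $[-1,1]$ is at most $\tanh\big(h^{k+1}/(2^k(k+1)!)\big)$ for every $h>0$.

\section{Choice of the Order $k$}

Consider $n$ summands in $[-1,1]$ and a parameter $h$. Any bound on $E[e^{hS_n}]$ that uses only $k$ moments of each summand is too large by a factor at least $e^{n\Delta_k(h)}$ in the worst case, and the bound of Remark 2 loses no more. So for a tolerated factor $e^\varepsilon$, the right order is the least $k$ with $n\Delta_k(h)\le\varepsilon$.

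\emph{Many summands.} For fixed $h$ we have $T_k(h)\sim(h/2)^{k+1}/(k+1)!$, so (\ref{below}) gives $\ln\Delta_k(h)\sim-k\ln k$. For fixed $h$ and $\varepsilon$, the right order is therefore
\begin{equation*}
k=(1+o(1))\frac{\ln n}{\ln\ln n}.
\end{equation*}
The exponent $h^2/(2k)$ would call for $k\ge nh^2/(2\varepsilon)$.

\emph{Long intervals.} Fix $n,\varepsilon$ and $0<\delta<1$, and let $h\to\infty$. If $k\le(1-\delta)h$, then $\Delta_k(h)\to\infty$ by (\ref{above}). If $k\ge(1+\delta)h$, then $\Delta_k(h)\to0$ by (\ref{below}) and Kapteyn's inequality \cite[Ch.~8]{watson},
\begin{equation*}
J_j(jx)\le\Big(\frac{xe^{\sqrt{1-x^2}}}{1+\sqrt{1-x^2}}\Big)^j,\qquad0<x\le1 .
\end{equation*}
So the right order is $k=(1+o(1))\,s(b-a)/2$.

If a quadratic exponent is wanted for all $h$, Fan's rate $1/k$ is correct, but its coefficient can be lowered.

\begin{cor}
Let $\gamma_k$ be the least constant with $\Delta_k(h)\le\gamma_kh^2/(2k)$ for all $h>0$. Then $\gamma_k\le1$, and
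\begin{equation*}
\lim_{k\to\infty}\gamma_k=\frac{2\theta_*}{\cosh^4(\theta_*/2)}\approx0.583,
\end{equation*}
where $\theta_*$ is the positive root of $\sinh\theta=2\theta$.
\end{cor}

\begin{IEEEproof}
The bound $\gamma_k\le1$ is part of (\ref{goal}). Consider $2k\Delta_k(h)/h^2$. For $h\le k/3$ it is at most $2k(k/6)^{k-1}/(k+1)!$ by (\ref{goal}), and this tends to $0$. For $k/3\le h\le k$ it is $O(1/k)$, since $\Delta_k(h)\le C$. For $h=k\cosh^2(\theta/2)$ with $\theta\ge0$ we have $G_k(h)=k(\sinh\theta-\theta)$. By (\ref{above}) the quantity is then $2(\sinh\theta-\theta)/\cosh^4(\theta/2)+O(1/k)$, uniformly in $\theta$. The main term is largest when $\sinh\theta=2\theta$.
\end{IEEEproof}

\section{Conclusion}

We extended the lemmas of Hoeffding and Hertz to every order $k$, with an exponent that is never larger than Fan's and whose constant $1/(k+1)!$ is sharp. We also determined the best exponent for all $k$ and $s(b-a)$ up to absolute constants, and from it the number of moments that Chernoff's method needs. Two points remain open. One is the best value of $C$ in Theorem \ref{scales}. The other is the exact constant in Theorem \ref{main} for fixed $k\ge2$ and $b>|a|$; for $k=1$ it is given by the Kearns--Saul inequality.

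\begin{thebibliography}{99}
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, pp. 13--30, 1963.
\bibitem{ks} M. Kearns and L. Saul, ``Large deviation methods for approximate probabilistic inference,'' in \emph{Proc. UAI}, 1998.
\bibitem{hertz} D. Hertz, ``Improved Hoeffding's lemma and Hoeffding's tail bounds,'' arXiv:2012.03535.
\bibitem{bennett} G. Bennett, ``Probability inequalities for the sum of independent random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 57, pp. 33--45, 1962.
\bibitem{fan} P. Fan, ``New-type Hoeffding's inequalities and application in tail bounds,'' arXiv:2101.00360.
\bibitem{light} B. Light, ``Concentration inequalities using higher moments information,'' arXiv:2006.05130. See also \emph{Statist. Probab. Lett.}, vol. 201, 109882, 2023.
\bibitem{bbt} G. Batzaya, G. Bayarmagnai and T. Tegshjargal, ``On Bennett-Hoeffding inequalities with higher moments,'' arXiv:2612.46280.
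\bibitem{karlin} S. Karlin and W. J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.
\bibitem{aa} A. Aggarwal and J. Alman, ``Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation,'' in \emph{Proc. CCC}, 2022, arXiv:2205.06249.
\bibitem{szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed. Amer. Math. Soc., 1975.
\bibitem{ds} H. Dette and W. J. Studden, \emph{The Theory of Canonical Moments with Applications in Statistics, Probability, and Analysis}. Wiley, 1997.
\bibitem{golinskii} L. Golinskii, ``Schur flows and orthogonal polynomials on the unit circle,'' \emph{Sb. Math.}, vol. 197, 2006.
\bibitem{totik} V. Totik, \emph{Weighted Approximation with Varying Weight}, Lecture Notes in Math. 1569. Springer, 1994.
\bibitem{simon} B. Simon, \emph{Orthogonal Polynomials on the Unit Circle, Part 1}. Amer. Math. Soc., 2005.
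\bibitem{watson} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge Univ. Press, 1944.
\bibitem{st} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem{bo} A. Borodin and A. Okounkov, ``A Fredholm determinant formula for Toeplitz determinants,'' \emph{Integral Equations Operator Theory}, vol. 37, pp. 386--396, 2000.
\end{thebibliography}

\end{document}
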